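# The exact tolerance of a two-step linesearch for convex bilevel optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hanjing, Thongpaen and Suantai solve convex bilevel problems by an inertial viscosity algorithm in which one backtracking test, with weight $\rho\le 1/2$ and tolerance $\delta<\rho/4$, certifies two forward-backward steps. We ask how large the tolerance can be. For every $\rho\in(0,1)$, we prove that the algorithm converges strongly on all problems with a Lipschitz gradient if and only if
$$\delta\le\min\Big\{\tfrac{\sqrt3}{2}\rho,\ 1-\rho\Big\}.$$
Strictly below this value, the original hypotheses suffice and Lipschitz continuity is not needed. Above it, the iterates can be attracted to a periodic orbit, even for a smooth strongly convex function on a Euclidean space. The same construction shows that the forward-backward method with the one-step linesearch of Bello Cruz and Nghia can cycle for every $\delta>1$. Hence the constant in Salzo's condition $\delta<1$ is sharp.

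**Keywords:** convex bilevel optimization; linesearch; forward-backward algorithm; viscosity approximation; periodic orbit

**Mathematics Subject Classification:** 65K05, 90C25, 90C30

## 1. Introduction

A convex bilevel problem selects one solution of a convex model by means of a second objective. In a real Hilbert space $H$ it reads
$$\min_{z\in S^\star}h(z),\qquad S^\star:=\operatorname{argmin}F,\qquad F:=\phi+\psi,\tag{1.1}$$
where $h$ is strongly convex with a Lipschitz gradient. We assume that $S^\star\neq\emptyset$, that $C:=\operatorname{dom}\psi$ is closed, and that the following hold.

**A1.** $\phi$ and $\psi$ are proper, convex and lower semicontinuous, and $C\subseteq\operatorname{dom}\phi$.

**A2.** $\phi$ is differentiable on an open set containing $C$, and $\nabla\phi$ is bounded and uniformly continuous on each bounded subset of $C$.

Sabach and Shtern [1] and Shehu et al. [2] solved (1.1) using the operator $T_\mu:=\operatorname{prox}_{\mu\psi}(I-\mu\nabla\phi)$, with $\mu$ determined by a Lipschitz constant of $\nabla\phi$. A linesearch avoids this constant. For $x\in C$, $v=T_\mu x$ and $y=T_\mu v$, put
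$$\begin{gathered}\alpha=\|v-x\|,\qquad \beta=\|y-v\|,\qquad \ell=\alpha+\beta,\\ r=\mu\|\nabla\phi(v)-\nabla\phi(x)\|,\qquad s=\mu\|\nabla\phi(y)-\nabla\phi(v)\|.\end{gathered}\tag{1.2}$$
Given $\sigma,\delta>0$ and $\theta\in(0,1)$, each linesearch below returns the largest $\mu\in\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ that passes its test.

Following Tseng [3], Bello Cruz and Nghia [4] used the test
$$r\le\delta\alpha\qquad\text{(Linesearch 1)}$$
and proved weak convergence of the forward-backward method for $\delta<1/2$. Salzo [5] extended the range to $\delta<1$. Kankam et al. [6] tested two steps together, by $\max\{r,s\}\le\delta\ell$ with $\delta<1/8$ in the present normalization; see also [7]. Later, Hanjing et al. [8] introduced the weighted test
$$\rho r+(1-\rho)s\le\delta\ell\qquad\text{(Linesearch 2)}$$
with $0<\rho\le1/2$ and $\delta<\rho/8$. Recently, Hanjing, Thongpaen and Suantai [9] combined it with inertial and viscosity steps. They proved strong convergence to the solution of (1.1) when $\delta<\rho/4$ and the step sizes are bounded away from zero. This is the largest range for Linesearch 2 that we know of.

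These bounds leave a basic question: *for which $(\rho,\delta)$ does Linesearch 2 actually guarantee convergence?* The one-step theory does not settle it, because the two steps share one tolerance. The first step may increase $F$, and the second must then make up the loss.

We show that the threshold is
$$\delta^\star(\rho):=\min\Big\{\tfrac{\sqrt3}{2}\rho,\ 1-\rho\Big\}.$$
For $\rho\le1/2$, this is $2\sqrt3$ times the bound of [9].

The convergence proof rests on a descent inequality for the pair of steps. As in Salzo's quasi-Fejér analysis [5], a decrease of $F$ pays for an increase of the distance to a solution. An extra difficulty here is that $F$ is not controlled at the extrapolated points. For nonconvergence we interpolate a cycle by a convex function, as Goujaud et al. [10] do for methods with fixed parameters. Our cycle must also pass the test at every iteration, and all larger trial steps must fail it.

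## 2. Notation and tools for the convergence analysis

We write $P_X$ for the metric projection onto a nonempty closed convex set $X$. Proximal maps are nonexpansive, the fixed points of $T_\mu$ are the points of $S^\star$, and in the notation (1.2),
$$\frac{x-v}{\mu}-\nabla\phi(x)\in\partial\psi(v).\tag{2.1}$$
Set $a=v-x$, $b=y-v$ and
$$w_1=a-\mu(\nabla\phi(v)-\nabla\phi(x)),\qquad w_2=b-\mu(\nabla\phi(y)-\nabla\phi(v)).$$
By (2.1) and the nonexpansiveness of $\operatorname{prox}_{\mu\psi}$,
$$-\frac{w_1}{\mu}\in\partial F(v),\qquad -\frac{w_2}{\mu}\in\partial F(y),\qquad \beta\le\|w_1\|\le\alpha+r.\tag{2.2}$$

**Lemma 1** ([4, Lemma 2.4], [5, Lemma 3.5]). *Let $x\in C$. As a function of $\mu>0$, $\|T_\mu x-x\|$ is nondecreasing and tends to $0$ as $\mu\downarrow0$, while $\|T_\mu x-x\|/\mu$ is nonincreasing.*

**Lemma 2** (see [11, Theorem 18.15]). *If $\phi:H\to\mathbb R$ is convex and $\nabla\phi$ is $L$-Lipschitz, then for all $z,v\in H$,*
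$$\phi(z)\ge\phi(v)+\langle\nabla\phi(v),z-v\rangle+\frac1{2L}\|\nabla\phi(z)-\nabla\phi(v)\|^2.$$

We prove convergence for every test of the form
$$N(r,s)\le\delta\ell,\tag{2.3}$$
where $N$ is a norm on $\mathbb R^2$. Define
$$Q(r,s):=1-r^2-\frac{(1+s)^2}{4},\qquad \mathcal A_\delta:=\{(r,s)\in[0,\infty)^2:N(r,s)\le\delta\},$$
and let $\delta_N$ be the largest $\delta$ for which $Q\ge0$ on $\mathcal A_\delta$. Since $Q$ is concave and $Q(0,0)=3/4$,
$$Q\ge\tfrac34(1-\delta/\delta_N)\quad\text{on }\mathcal A_\delta,\qquad 0<\delta\le\delta_N.\tag{2.4}$$
In particular, for $\delta\le\delta_N$, a step that passes (2.3) satisfies
$$r\le\tfrac{\sqrt3}{2}\ell,\qquad s\le\ell,\qquad \ell\le15\alpha.\tag{2.5}$$
The last bound follows from the first and from $\ell\le2\alpha+r$.

For Linesearch 2, $\mathcal A_\delta$ is the triangle with vertices $(0,0)$, $(\delta/\rho,0)$ and $(0,\delta/(1-\rho))$. Evaluating $Q$ at these vertices gives
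$$\delta_N=\delta^\star(\rho).\tag{2.6}$$

## 3. Main convergence and nonconvergence theorems

Let $f:C\to C$ be a $c$-contraction, and let $\lambda_k\in(0,1)$ and $\xi_k\ge0$ satisfy
$$\lambda_k\to0,\qquad\sum_k\lambda_k=\infty,\qquad \xi_k/\lambda_k\to0.\tag{3.1}$$
With Linesearch 2, the following scheme includes Algorithm 1 of [9].

> **Algorithm 1.** Take $x_1=y_0\in C$. For $k\ge1$:
>
> 1. Set $u_k=\lambda_kf(x_k)+(1-\lambda_k)x_k$.
> 2. Let $\mu_k$ be the output at $u_k$ of the linesearch with test (2.3), and set $y_k=T_{\mu_k}^2u_k$.
> 3. Choose $\eta_k\ge0$ with $\eta_k\|y_k-y_{k-1}\|\le\xi_k$, and set $x_{k+1}=P_C\big(y_k+\eta_k(y_k-y_{k-1})\big)$.

### 3.1. Convergence up to the threshold

In this subsection we assume:

**(T)** Either $\delta<\delta_N$, or $\delta=\delta_N$ and $\phi$ has an $L$-Lipschitz gradient on all of $H$.

**Lemma 3.** *There is $\varepsilon>0$ with the following property. If $\mu\le\sigma$ passes (2.3) at $x\in C$ and $\omega:=\ell/\mu$, then for all $z\in C$ and $p\in S^\star$,*
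$$F(y)-F(z)\le\omega\,(3\|x-z\|-\varepsilon\ell),\tag{3.2}$$
$$\|y-p\|^2\le\|x-p\|^2+2\ell^2,\tag{3.3}$$
$$F(y)-F(p)\le2\omega\|y-p\|.\tag{3.4}$$

*Proof:* If $\ell=0$, then $y=x\in S^\star$ and the claims are clear. Let $\ell>0$. By (2.2),
$$\mu(F(z)-F(v))\ge\langle w_1,a\rangle+\langle w_1,x-z\rangle,\qquad \mu(F(v)-F(y))\ge\langle w_2,b\rangle.\tag{3.5}$$
Moreover,
$$2\langle w_1,a\rangle=\alpha^2+\|w_1\|^2-r^2\ge\alpha^2+\beta^2-r^2,\qquad \langle w_2,b\rangle\ge\beta^2-s\beta.$$
Substituting $\alpha=\ell-\beta$ gives the identity
$$\alpha^2+3\beta^2-2s\beta-r^2=\ell^2Q\Big(\frac r\ell,\frac s\ell\Big)+\Big(2\beta-\frac{\ell+s}{2}\Big)^2.\tag{3.6}$$
Since $\|w_1\|\le2\ell$, adding the inequalities in (3.5) yields
$$\mu(F(z)-F(y))\ge\frac{\ell^2}{2}Q\Big(\frac r\ell,\frac s\ell\Big)-2\ell\|x-z\|.\tag{3.7}$$
For $\delta<\delta_N$, (3.2) follows from (2.4).

For $\delta=\delta_N$, use Lemma 2 in both parts of (3.5). The right side of (3.7) then gains the term
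$$\frac{\mu^2\|\nabla\phi(z)-\nabla\phi(v)\|^2+s^2}{2L\mu}\ge\frac{r^2+s^2}{2L\sigma}-r\|x-z\|.$$
The function $Q(r,s)+(r^2+s^2)/(L\sigma)$ is positive on the compact set $\mathcal A_\delta$, so (3.2) holds again.

Next, convexity gives $\phi(p)-\phi(v)\ge\langle\nabla\phi(x),p-x\rangle-\langle\nabla\phi(v),a\rangle$. Together with (2.1), this implies
$$0\ge\mu(F(p)-F(v))\ge\langle a,v-p\rangle-r\alpha.$$
Hence $\|v-p\|^2\le\|x-p\|^2+2r\alpha$. Likewise $\|y-p\|^2\le\|v-p\|^2+2s\beta$, and (3.3) follows from $r,s\le\ell$. Finally, (3.4) follows from (2.2) and $\|w_2\|\le2\ell$. ∎

The next lemma uses the last rejected step, as in [4].

**Lemma 4.** *The linesearch terminates at every $x\in C$. For its output, $\omega=\ell/\mu$ has these properties:*

1. *$\omega$ is bounded on bounded subsets of $C$.*
2. *Along a bounded sequence of points, $\ell\to0$ implies $\omega\to0$.*
3. *If $\nabla\phi$ is uniformly continuous on $C$, then $\omega\le M(1+\ell)$ on $C$ for some constant $M$.*

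*Proof:* If $x\in S^\star$, the step $\sigma$ passes. Otherwise Lemma 1 gives $\ell/\mu\ge\|T_\sigma x-x\|/\sigma>0$ for $\mu\le\sigma$. As $\mu\downarrow0$, Lemma 1, A2 and (2.2) show in turn that $\alpha$, $r/\mu$, $\beta$ and $s/\mu$ tend to zero. Thus all small steps pass.

The three assertions are clear at points where the output is $\sigma$. At other points, mark with a hat the quantities of the rejected step $\hat\mu=\mu/\theta$. By (2.5), Lemma 1 and the rejection,
$$\frac{\theta}{15}\,\omega\le\frac{\hat\ell}{\hat\mu}<\frac1\delta N\Big(\frac{\hat r}{\hat\mu},\frac{\hat s}{\hat\mu}\Big).\tag{3.8}$$

For $p\in S^\star$ and $\mu\le\sigma$, we have $\|T_\mu x-p\|\le\|x-p\|+\sigma\|\nabla\phi(x)-\nabla\phi(p)\|$. Hence all trial points, and the gradients at them, stay bounded when $x$ does. This proves (1).

In (2), we have $\hat\alpha\le\alpha/\theta\to0$. Then $\hat r/\hat\mu$, $\hat\beta$ and $\hat s/\hat\mu$ tend to zero in turn, and (3.8) applies.

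In (3), the convexity of $C$ gives $\|\nabla\phi(x)-\nabla\phi(x')\|=O(1+\|x-x'\|)$. So $\hat\ell/\hat\mu\le M_1(1+\hat\ell)$ for a constant $M_1$. Either $M_1\hat\mu\le1/2$, and then $\hat\ell/\hat\mu\le2M_1$, or $\mu>\theta/(2M_1)$. Both cases give the claim. ∎

**Theorem 5.** *Assume (T) and (3.1). Suppose that at least one of the following holds:*

1. *$\inf_k\mu_k>0$;*
2. *$\nabla\phi$ is uniformly continuous on $C$;*
3. *$\{x_k\}$ is bounded.*

*Then $\{x_k\}$ converges strongly to the unique point $p$ with $p=P_{S^\star}f(p)$. If $f=I-t\nabla h$ with $t>0$, then $p$ solves (1.1).*

*Proof:* Let $\ell_k$ and $\omega_k$ belong to the accepted step at $u_k$. In each of the three cases, $\omega_k\le M(1+\ell_k)$ for a constant $M$. Put $\xi_0=0$ and
$$X_k=\|x_k-p\|,\qquad\Delta_k=F(y_k)-F(p),\qquad d_k=\|u_k-x_k\|=O(\lambda_k(1+X_k)).$$
Since $y_{k-1}\in C$, we have $\|x_k-y_{k-1}\|\le\xi_{k-1}$.

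**Step 1: an energy inequality.** Let $K=5\sigma/\varepsilon$. Add (3.3) to $K$ times (3.2), with $x=u_k$ and $z=y_{k-1}$. Since $\ell_k^2\le\sigma\omega_k\ell_k$, we get
$$\|y_k-p\|^2+K\Delta_k\le\|u_k-p\|^2+K\Delta_{k-1}-\ell_k^2+\omega_k(3K\xi_{k-1}-\sigma\ell_k)+\pi_k,$$
where $\pi_k:=\omega_k\max\{3Kd_k-\sigma\ell_k,0\}$.

The term containing $\xi_{k-1}$ is positive only if $\ell_k\le3K\sup_j\xi_j/\sigma$. It is therefore at most $K'\xi_{k-1}$ for a constant $K'$. In the same way,
$$\pi_k\le3KMd_k(1+3Kd_k/\sigma).\tag{3.9}$$
The contraction property and $\|y_k-p\|\le X_k+d_k+\ell_k$ give
$$\|u_k-p\|^2\le X_k^2-2\lambda_k\big[(1-c)X_k^2-\langle f(p)-p,x_k-p\rangle\big]+d_k^2,$$
$$X_{k+1}^2\le(\|y_k-p\|+\xi_k)^2\le\|y_k-p\|^2+\tfrac12\ell_k^2+2\xi_k(X_k+d_k)+3\xi_k^2.$$
Hence the energy $E_k:=X_k^2+K\Delta_{k-1}+K'\xi_{k-1}$ satisfies
$$\begin{aligned}E_{k+1}\le E_k-\tfrac12\ell_k^2&-2\lambda_k\big[(1-c)X_k^2-\langle f(p)-p,x_k-p\rangle\big]\\&+\pi_k+o(\lambda_k)(1+X_k)^2.\end{aligned}\tag{3.10}$$

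**Step 2: boundedness.** By (3.9) and (3.10), there is $M'$ such that for large $k$,
$$E_{k+1}\le E_k-\tfrac12\ell_k^2-(1-c)\lambda_kX_k^2+M'\lambda_k.$$
Thus $X_k$ and $\ell_k$ are bounded on the set of indices with $E_{k+1}>E_k$. So are $\omega_k$, $\|y_k-p\|$, $X_{k+1}$ and, by (3.4), $\Delta_k$. Consequently $E_{k+1}\le\max\{E_k,M''\}$ for a constant $M''$, and $\{x_k\}$ is bounded.

Along the indices with $\pi_k>0$ we now have $\ell_k=O(\lambda_k)$, so $\omega_k\to0$ by Lemma 4. Therefore the last two terms of (3.10) are $o(\lambda_k)$.

**Step 3: convergence.** We use a variant of Maingé's argument [12]. Consider any subsequence along which
$$\limsup\,(E_k-E_{k+1})/\lambda_k\le0.$$
Along it, (3.10) gives $\ell_k^2=O(\lambda_k)$. Hence $\omega_k\to0$, $\Delta_k\to0$ and $x_k-y_k\to0$. By weak lower semicontinuity of $F$, the weak cluster points of this subsequence of $\{x_k\}$ lie in $S^\star$. The projection inequality then gives $\limsup\langle f(p)-p,x_k-p\rangle\le0$. Using (3.10) again, we obtain $X_k\to0$, and so $E_{k+1}\to0$ along the subsequence.

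It follows that for each $\zeta>0$ there is $\nu>0$ such that
$$E_{k+1}\le\max\{\zeta,\ E_k-\nu\lambda_k\}\qquad\text{for all large }k.$$
Since $\sum\lambda_k=\infty$, we eventually have $E_k\le\zeta$. Thus $x_k\to p$.

If $f=I-t\nabla h$, the projection inequality reads $\langle\nabla h(p),z-p\rangle\ge0$ for all $z\in S^\star$. Hence $p$ solves (1.1). ∎

**Remark 1.** The proof in [9] uses $\|y-p\|\le\|x-p\|$, which fails inside the new range. For small $\varepsilon>0$, let $\psi=0$ and let $\phi$ be a sufficiently fine mollification of $(z_1,z_2)\mapsto\max\{z_1+\varepsilon|z_2|,0\}$. Start from $x=(1-\varepsilon^2/2,-\varepsilon^2)$ with $\mu=1$. The three gradients are $(1,-\varepsilon)$, $(1,\varepsilon)$ and $0$, so $(r+s)/(2\ell)\to1/4$ as $\varepsilon\to0$. Yet $y=x-(2,0)$ is farther than $x$ from the minimizer $(-\varepsilon^2/4,0)$. Thus for $\rho=1/2$ the inequality can fail whenever $\delta>1/4$.

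### 3.2. Attracting cycles beyond the threshold

Let $\psi=0$ and, until Theorem 9, let $\sigma=1$. We treat Linesearch $m$ for $m=1,2$ together. Write $\mathcal Tu:=T_\mu^mu$, where $\mu$ is its output at $u$.

An *$m$-pattern* in $\mathbb R^d$, $d\ge2$, consists of distinct points $z_i$, steps $\mu_i\in\{1,\theta,\theta^2,\dots\}$, and affine functions $A_i$ with gradients $g_i$. The indices are taken modulo $mJ$ with $J\ge2$. We require:

- **(P1)** $z_{i+1}=z_i-\mu_ig_i$, and $\mu_i$ is constant on each *block* $\{mj,\dots,mj+m-1\}$.
- **(P2)** $A_j(z_i)<A_i(z_i)$ whenever $A_j\ne A_i$.
- **(P3)** Each block passes the test strictly. That is, for $i$ divisible by $m$,
$$\begin{aligned}\|g_{i+1}-g_i\|&<\delta\|g_i\|&&(m=1),\\ \rho\|g_{i+1}-g_i\|+(1-\rho)\|g_{i+2}-g_{i+1}\|&<\delta(\|g_i\|+\|g_{i+1}\|)&&(m=2).\end{aligned}$$

**Lemma 6.** *Suppose an $m$-pattern exists in $\mathbb R^d$. If $m=2$, suppose also that $\delta<1$ or that all $\mu_i=1$. Then there are a strongly convex $\phi\in C^\infty(\mathbb R^{d+1})$ with Lipschitz gradient, distinct points $Z_j$ ($j$ modulo $J$), and constants $R_0>0$, $q\in(0,1)$ such that*
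$$\|\mathcal Tu-Z_{j+1}\|\le q\|u-Z_j\|\qquad\text{whenever }\|u-Z_j\|\le R_0.\tag{3.11}$$

*Proof:* **Step 1: strictly convex data.** Let $\bar z=\sum\mu_iz_i/\sum\mu_i$. Then the recursion $\zeta_{i+1}=\zeta_i-\mu_i(z_i-\bar z)$, $\zeta_0=0$, is periodic. For $\tau>0$ put
$$z_i'=z_i+\tau\zeta_i,\qquad g_i'=g_i+\tau(z_i-\bar z),\qquad \varphi_i=A_i(z_i')+\tfrac\tau2\|z_i-\bar z\|^2.$$
These data satisfy (P1). For small $\tau$ they also satisfy (P3) and
$$\varphi_j-\varphi_i-\langle g_i',z_j'-z_i'\rangle>0\qquad(i\ne j).\tag{3.12}$$
Indeed, if $A_i=A_j$, the left side is $\frac\tau2\|z_j-z_i\|^2+O(\tau^2)$. Otherwise it tends to $A_j(z_j)-A_i(z_j)>0$.

Now move the points slightly so that no three are collinear, and redefine the gradients by (P1). The strict inequalities (P3) and (3.12) persist. We drop the primes.

Let $Z=\{z_i\}$. Let $W$ be the finite set of points $z_i-\hat\mu g_i$, where $i$ starts a block and $\hat\mu\in\{1,\theta,\dots\}$ exceeds $\mu_i$. Since no three points of $Z$ are collinear, $W\cap Z=\emptyset$.

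**Step 2: interpolation.** By (3.12), for small $\kappa\in(0,1)$ the $2\kappa$-strongly convex function
$$\Phi(x)=\max_i\{\varphi_i+\langle g_i,x-z_i\rangle+\kappa\|x-z_i\|^2\}$$
has gradient $g_i$ at $z_i$. Choose $g_a\in\partial\Phi(a)$ for each $a\in Z\cup W$.

Identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$. For a large number $M$, put $\hat g_a=(g_a,0)$ if $a\in Z$, and $\hat g_a=(g_a,M)$ if $a\in W$. On $\mathbb R^{d+1}$ define
$$\Psi(x)=\max_{a\in Z\cup W}\big\{\Phi(a)+\langle\hat g_a,x-a\rangle+\tfrac\kappa2\|x-a\|^2\big\}=\tfrac\kappa2\|x\|^2+\max_{a\in Z\cup W}L_a(x),$$
where the $L_a$ are affine. By strong convexity of $\Phi$, at each $a\in Z\cup W$ only the term indexed by $a$ attains the maximum.

Let $\phi$ be the convolution of $\Psi$ with an even $C^\infty$ probability density supported in a ball of radius at most $1$. Then $\phi$ is smooth and strongly convex. Its gradient is Lipschitz because $\max_aL_a$ is Lipschitz. For each $M$, we take the radius so small that
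$$\nabla\phi(x)=\hat g_a+\kappa(x-a)\quad\text{near every }a\in Z\cup W.\tag{3.13}$$

**Step 3: larger steps are rejected.** Try a step $\hat\mu>\mu_i$ at the start $z_i$ of a block. The first trial point is some $a\in W$, and the second is $a'=(a-\hat\mu g_a,-\hat\mu M)$.

On the unit ball about $a'$, as $M\to\infty$, the functions $L_b$ with $b\in Z$ are $O(1)$. Those with $b\in W$ are at most $-\hat\mu M^2+M+O(1)$, so they are inactive there. The last coordinates of $\nabla\phi$ at $z_i$, $a$ and $a'$ are therefore $0$, $M$ and $-\kappa\hat\mu M$. Hence
$$r,s\ge\hat\mu M,\qquad\alpha=O(1),\qquad\ell=\hat\mu M+O(1).$$
For large $M$, all these finitely many trials strictly fail Linesearch 1. They also strictly fail Linesearch 2 if $\delta<1$. If all $\mu_i=1$, there are no such trials.

By (P3) and continuity, the linesearch returns $\mu_i$ throughout a neighborhood of $z_i$. By (3.13), for $u$ near $z_i$,
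$$\mathcal Tu-z_{i+m}=(1-\kappa\mu_i)^m(u-z_i).$$
Thus (3.11) holds with $Z_j=z_{mj}$. ∎

**Lemma 7.** *If $\delta>1-\rho$, there is a $2$-pattern in $\mathbb R^3$ with all steps equal to $1$.*

*Proof:* For $b,\varepsilon>0$ take
$$z_0=(1,0,0),\quad z_1=(0,b,-\varepsilon),\quad z_2=(-1,0,0),\quad z_3=(0,-b,-\varepsilon),$$
and $g_i=z_i-z_{i+1}$. Let $A_i=\langle g_i,\cdot\rangle$ for even $i$, and $A_i=\langle g_i,\cdot\rangle-\varepsilon^2$ for odd $i$. The values of $(A_0,A_1,A_2,A_3)$ at $z_0$ and at $z_1$ are
$$(1,\ 1-\varepsilon^2,\ -1,\ -1-\varepsilon^2)\qquad\text{and}\qquad(-b^2-\varepsilon^2,\ b^2,\ b^2-\varepsilon^2,\ -b^2).$$
The half-turn about the third axis shifts all indices by two, so (P2) holds. On both blocks,
$$r=2\sqrt{b^2+\varepsilon^2},\qquad s=2\sqrt{1+\varepsilon^2},\qquad\ell=2\sqrt{1+b^2+\varepsilon^2}.\tag{3.14}$$
Hence (P3) holds for small $b$ and $\varepsilon$. ∎

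The other branch of the threshold needs more. When $s=0$, both terms on the right of (3.6) vanish if $r=\sqrt3\ell/2$ and $\beta=\alpha/3$. Such a block can keep $F$ constant, but it divides the norm of the gradient by three. To repeat it, we rebuild the gradient during a run of very short steps. The gradient increments in this run are small and mutually orthogonal, as in a discrete Wiener spiral.

**Lemma 8.** *An $m$-pattern exists if $m=2$ and $\delta>\sqrt3\rho/2$, and also if $m=1$ and $\delta>1$.*

*Proof:* **Step 1: the long block.** In $\mathbb R^3$, let $R$ be the orthogonal involution that negates the first coordinate and swaps the other two. Put
$$e=(1,0,0),\qquad g=(-\varepsilon,b,0),\qquad G=2e-(m-1)g.$$
For $m=2$, take $b=1/\sqrt2$. At $\varepsilon=0$ we then have $\|G-g\|=\sqrt6$ and $\|G\|+\|g\|=2\sqrt2$. For $m=1$, take $b>0$ small. In either case we can fix a small $\varepsilon\in(0,1)$ such that
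$$\rho\|G-g\|<\delta(\|G\|+\|g\|)\quad(m=2),\qquad \|G-g\|<\delta\|G\|\quad(m=1),\tag{3.15}$$
and
$$0<\langle RG,g\rangle=\varepsilon(2+(m-1)\varepsilon)<\|g\|^2.\tag{3.16}$$

**Step 2: a chain from $g$ to $RG$.** Let $D=RG-g$, and fix $n$ with $\|D\|/\sqrt n<\delta\varepsilon$. We work in $\mathbb R^3\oplus\mathbb R^n$, with $R$ acting as the identity on the second summand. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^n$, and let $\mathbf 1$ be their sum. Define
$$D_l=\Big(\frac Dn,\ \frac{\|D\|}{\sqrt n}\Big(\mathbf e_l-\frac{\mathbf 1}{n}\Big)\Big),\qquad q_i=g+D_1+\dots+D_i\quad(0\le i\le n).$$
The $D_l$ are mutually orthogonal, have norm $\|D\|/\sqrt n$, and sum to $D$. Thus $q_0=g$ and $q_n=RG$. The component of $q_i$ in $\mathbb R^3$ lies on the segment $[g,RG]$. With (3.16), this gives
$$\langle q_i,e\rangle\le-\varepsilon,\qquad\langle q_i,q_n\rangle>0,\qquad\|q_{i+1}-q_i\|<\delta\|q_i\|\quad(\text{the last for }i<n).\tag{3.17}$$
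By orthogonality and (3.16),
$$\langle q_j-q_i,q_i\rangle=\frac{j-i}{n}\langle D,g\rangle<0\qquad(i<j).\tag{3.18}$$

**Step 3: the cycle.** Let $\tau$ be a small number of the form $\theta^l$, $l\in\mathbb N$. Set
$$o_n=-e,\qquad o_i=o_{i+1}+m\tau^{2i+1}q_i\quad(0\le i<n),\qquad G_\tau=G-(o_0+e)=G+O(\tau).$$
Define the affine functions
$$B_i(x)=\langle q_i,x+e\rangle-\tau^{2i+2}\quad(0\le i<n),\qquad B_n(x)=\langle RG_\tau,x+e\rangle.$$
The first half of the cycle consists of the following blocks.

- The long block has step $1$. It starts at $e$, which carries the function $B_n\circ R$ with gradient $G_\tau$. If $m=2$, its second point is $e-G_\tau=o_0+g$, which carries $B_0$. In both cases the block leads to $o_0$.
- For $i=0,\dots,n-1$, short block $i$ has step $\tau^{2i+1}$. Its points are $o_{i+1}+k\tau^{2i+1}q_i$ for $k=m,\dots,1$, and they all carry $B_i$. It leads from $o_i$ to $o_{i+1}$.

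This half leads from $e$ to $-e=Re$. The second half is its image under $R$, with each affine function composed with $R$. The cycle closes, so (P1) holds. Condition (P3) follows from (3.15) and (3.17) for small $\tau$.

**Step 4: verification of (P2).** The functions in use are $B_j$ and $B_j\circ R$ for $0\le j\le n$. By symmetry, it suffices to check the first half. All limits below are taken as $\tau\to0$.

At $e$, we have $B_n(Re)=0$ and $B_j(Re)=-\tau^{2j+2}<0$ for $j<n$. Also $B_j(e)\to2\langle q_j,e\rangle<0$ for every $j$.

A point of short block $i$ has the form $x=-e+k\tau^{2i+1}q_i+O(\tau^{2i+3})$. Hence
$$B_j(x)=\begin{cases}k\tau^{2i+1}\langle q_j,q_i\rangle+O(\tau^{2i+2}),&j\ge i,\\ -\tau^{2j+2}+O(\tau^{2i+1}),&j<i.\end{cases}$$
By (3.18), $B_i(x)$ is positive and exceeds $B_j(x)$ for $j>i$. For $j<i$, the value $B_j(x)$ is negative because $2j+2\le2i$. Also $B_j(Rx)\to2\langle q_j,e\rangle<0$ for every $j$.

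Finally, let $m=2$ and $x=o_0+g$. Then $B_j(x)\to\langle q_j,q_0\rangle$. By (3.18), this limit is largest only for $j=0$, where it is positive. By (3.17),
$$B_j(Rx)\to\langle q_j,Rg+2e\rangle=-\langle q_j,q_n\rangle<0.$$

Thus, for small $\tau$, the function carried by each point is the unique largest one there. In particular, points carrying different functions are distinct. Two points carrying the same function differ by a nonzero multiple of its gradient, so they are distinct too. ∎

**Theorem 9.** *Let $\rho\in(0,1)$ and $\delta>\delta^\star(\rho)$. Fix any $\sigma,t>0$, any $\theta\in(0,1)$, and any sequences satisfying (3.1). Then there is a finite-dimensional problem (1.1) with the following properties:*

1. *$\psi=0$, $\phi$ is $C^\infty$ and strongly convex with Lipschitz gradient, and $h=\frac\nu2\|\cdot\|^2$ with $0<t\nu<1$.*
2. *For every $x_1$ in a nonempty open set and every admissible choice of $\{\eta_k\}$, Algorithm 1 with Linesearch 2 and $f=I-t\nabla h$ approaches a nonconstant periodic orbit. No cluster point of $\{x_k\}$ belongs to $S^\star$.*

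*Proof:* If $\delta>1-\rho$, use Lemma 7. Otherwise $\sqrt3\rho/2<\delta<1$, and we use Lemma 8. In both cases Lemma 6 gives (3.11) for $\sigma=1$.

Replace $\phi$ by $\sigma^{-1}\Lambda^2\phi(\cdot/\Lambda)$. Then (3.11) holds for the prescribed $\sigma$, with the same $q$ and with $Z_j$ and $R_0$ multiplied by $\Lambda$. Choose $\Lambda$ so large that $\sup_k\xi_k\le(1-q)R_0/2$. Put $B=R_0+\max_j\|Z_j\|$, and choose $\nu>0$ with $t\nu B\le(1-q)R_0/2$.

Suppose $\|x_k-Z_k\|\le(1+q)R_0/2$. Since $u_k=(1-t\nu\lambda_k)x_k$, we get $\|u_k-Z_k\|\le R_0$. Hence
$$\|x_{k+1}-Z_{k+1}\|\le q\|u_k-Z_k\|+\xi_k\le(1+q)R_0/2.$$
So this bound holds for all $k$ if it holds for $k=1$. In that case,
$$\|x_{k+1}-Z_{k+1}\|\le q\|x_k-Z_k\|+t\nu B\lambda_k+\xi_k,$$
and therefore $x_k-Z_k\to0$. Since $\mathcal TZ_j=Z_{j+1}\ne Z_j$, no $Z_j$ lies in $S^\star$. ∎

## 4. Applications

### 4.1. The parameters of Linesearch 2

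**Corollary 10.** *Fix $\rho,\theta\in(0,1)$, $\sigma,\delta>0$, and sequences satisfying (3.1). Algorithm 1 with Linesearch 2 converges strongly for every problem with $\nabla\phi$ Lipschitz on $H$, every contraction $f$ and every starting point if and only if $\delta\le\delta^\star(\rho)$.*

*Proof:* Combine (2.6), case (2) of Theorem 5, and Theorem 9. ∎

The experiments in [9] use $\rho=1/2$ and $\delta=0.124$, just below the bound proved there. For this weight, the exact limit is $\sqrt3/4\approx0.433$. Over all weights, the largest tolerance is $2\sqrt3-3\approx0.464$, attained at $\rho=4-2\sqrt3\approx0.536$.

If $\nabla\phi$ is $L$-Lipschitz, then $r\le\mu L\alpha$ and $s\le\mu L\beta$. Consequently
$$\mu_k\ge\min\Big\{\sigma,\ \frac{\theta\delta}{L\max\{\rho,1-\rho\}}\Big\}.$$
For $\rho=1/2$, the second entry can now be $\sqrt3\,\theta/(2L)$. In the range of [9] it is less than $\theta/(4L)$.

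### 4.2. Other linesearches

Salzo [5] proved that the forward-backward method with Linesearch 1 converges weakly to a minimizer for every $\delta\in(0,1)$. The constant $1$ cannot be increased.

**Corollary 11.** *Let $\delta>1$, $\sigma>0$ and $\theta\in(0,1)$. There is a $C^\infty$ strongly convex function with Lipschitz gradient on a Euclidean space for which gradient descent with Linesearch 1 has an attracting nonconstant periodic orbit.*

*Proof:* Apply Lemmas 8 and 6 with $m=1$, and divide $\phi$ by $\sigma$. ∎

For the test of Kankam et al. [6], we obtain bounds on both sides.

**Corollary 12.** *Consider Algorithm 1 with the test $\max\{r,s\}\le\delta\ell$. Theorem 5 holds with $\delta_N=3/5$. For $\delta>1/\sqrt2$, the conclusion of Theorem 9 holds for this test.*

*Proof:* The minimum of $Q$ on the square $[0,\delta]^2$ is $Q(\delta,\delta)$, which is nonnegative exactly when $\delta\le3/5$.

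For the second claim, take $b=1$ in the construction of Lemma 7. By (3.14), $\max\{r,s\}/\ell\to1/\sqrt2$ as $\varepsilon\to0$. All steps equal $1$, so no trial has to be rejected, and the proofs of Lemma 6 and Theorem 9 apply unchanged. ∎

## 5. Conclusions

The exact tolerance of Linesearch 2 is $\min\{\sqrt3\rho/2,\,1-\rho\}$. Below it, each accepted pair of steps decreases the inner objective, and this suffices for strong convergence even when the pair moves away from a solution. Above it, the algorithm can be trapped near a periodic orbit. For Linesearch 1, the corresponding constant is $1$.

Three questions remain open here. We do not know whether A1 and A2 alone force the iterates to be bounded throughout the enlarged range. The dimension in Lemma 8 depends on the parameters, and the threshold in a fixed dimension may be larger. Finally, for the maximum test we have only located the threshold in $[3/5,\,1/\sqrt2]$.
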